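\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{One-Shot Task Selection for Multi-Input Meta-LQR:\\ A Dimension-Free Local-to-Global Theorem}
\author{Claude}
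\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-shot task selection compares tasks at the initial policy, but its error depends on how the tasks differ at all the policies visited later. We prove that local data control this error for linear quadratic regulator (LQR) tasks with at least two inputs. Let $\kappa$ bound the spectral norms of the system matrices, of the cost and covariance matrices and their inverses, and of the value matrices at a common stabilizing gain $K_0$. The largest gradient difference between two tasks, over all gains at which both value matrices have norm at most $2\kappa$, is then equivalent, up to a factor $C(\kappa)$, to the difference between the first $k(\kappa)$ derivatives of their costs at $K_0$. Our bounds on $k$ and $C$ grow quickly with $\kappa$, but they do not depend on the dimensions. No controllability, identifiability or task similarity is assumed. With a single input, no dimension-free order $k$ exists. For $M$ multi-input tasks, it follows that $\cO(\log M)$ accurate cost evaluations per task yield a coreset whose bias is at most the best covering error times a factor that is polynomial in the dimensions for fixed $\kappa$. It also follows that noisy costs at a fixed set of gains near $K_0$ determine the gradient of such a task, on the whole region above, at the parametric rate.
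\end{abstract}

\section{Introduction}

Model-agnostic meta-learning (MAML) trains one initial policy on a pool of tasks, so that a gradient step adapts it to each of them \citep{finn2017}. When the pool is redundant, sampling from every task is wasteful. \citet{zhan2025} therefore propose to estimate each task's gradient once, from cost evaluations near the initial policy. They keep a small weighted subset, or coreset, that covers the pool in gradient space, and train on it alone. Their case study is the MAML-LQR problem of \citet{toso2024}.

The bias of such a coreset is governed by the heterogeneity $\xi_{i,j}=\sup_K\|\nabla J_i(K)-\nabla J_j(K)\|$, a supremum over all policies of interest. The selection step sees only one policy. \citet{zhan2025} connect the two by maximizing over the policy in an inequality that was established at the initial policy, for the subset chosen there. That step is not valid in general. Proposition~\ref{prop:sharp} gives two LQR tasks that their estimator cannot tell apart, although a good controller for one fails to stabilize the other.

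This leaves open the question on which one-shot selection rests: \emph{can cost measurements near the initial policy certify that two tasks behave alike far from it?}

For general smooth costs they cannot. The LQR cost is rational, so finitely many derivatives determine it, but counting degrees gives an order that is quadratic in the state dimension. Analytic continuation alone gives only H\"older estimates \citep{trefethen2020}, which do not yield a multiplicative guarantee. System identification does not apply either, since states are not observed and the costs need not determine the system matrices.

\vspace{0.1cm}
\noindent\textbf{Contributions:} We answer the question for LQR tasks whose conditioning is bounded by $\kappa$ in spectral norm (Assumption~\ref{as:cond}).

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Local-to-Global Theorem:} With at least two inputs, $\xi_{i,j}$ is equivalent to the difference between the first $k$ derivatives of the two costs at $K_0$ (Theorem~\ref{thm:main}). The order $k$ and the equivalence constant depend only on $\kappa$. A small local difference also certifies that every good controller for one task stabilizes the other. With one input, the required order can exceed half the state dimension, already for $\kappa=2$ (Proposition~\ref{prop:sharp}).

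\vspace{0.1cm}
\noindent$\bullet$ \textbf{Algorithmic:} For multi-input tasks, Algorithm~\ref{alg} selects a coreset in polynomial time from $\cO(\log M)$ cost evaluations per task. With exact evaluations, its MAML gradient error at every admissible gain is at most $Cd^{a}$ times the best covering error. Here $d$ is the number of entries of the gain, and $C$ and $a$ depend only on $\kappa$ (Theorem~\ref{thm:select}). The inner step-size need not vanish.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Sample Complexity:} For fixed $\kappa$, $\mathrm{poly}(d)/\epsilon^2$ evaluations with bounded variance at a fixed set of gains near $K_0$ determine the gradient of a multi-input task to accuracy $\epsilon$ on its whole working set (Theorem~\ref{thm:learn}). This removes the factor $Cd^a$ from the covering error (Corollary~\ref{cor}). We do not claim that this estimator runs in polynomial time.

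\vspace{0.2cm}
\noindent\textbf{Related Work:} In multitask LQR, gradient heterogeneity has been bounded through distances between model parameters \citep{wang2023,toso2024} and, at a given gain, through bisimulation functions \citep{stamouli2025}. These are upper bounds computed from the models. Our characterization is two-sided, is uniform in the gain, and uses only costs near one controller. For finite-horizon decision processes, the order of local information needed to identify optimal decisions can be as large as the horizon \citep{local2026}. Theorem~\ref{thm:main} gives a bounded order for infinite-horizon problems of any dimension. Section~\ref{app:related} of the appendix discusses further work and credits the tools that we use.

\section{Preliminaries}

We first set up the MAML-LQR problem and then describe the selection rule. Throughout, $\|\cdot\|$ is the spectral norm.

\subsection{Meta-Learning for the Linear Quadratic Regulator}

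The pool consists of $M$ tasks $T_j=(A_j,B_j,Q_j,R_j,\Sigma_j)$ with $d_1$ states and $d_2$ inputs, and $d:=d_1d_2$. Task $T_j$ evolves as $x_{t+1}=A_jx_t+B_ju_t$ with $\mathbb E[x_0x_0^\top]=\Sigma_j$. Under a stabilizing feedback $u_t=-Kx_t$, its cost is
\[
J_j(K)=\tr(P_{j,K}\Sigma_j),\qquad P_{j,K}=Q_j+K^\top R_jK+(A_j-B_jK)^\top P_{j,K}(A_j-B_jK).
\]
We write $K_j^\star$ for its optimal gain. The learner can evaluate costs and observes nothing else.

\begin{assumption}[Conditioning]\label{as:cond}
There are a known $\kappa\ge2$ and a known gain $K_0$ that stabilizes every task, such that
\[
\|A_j\|,\ \|B_j\|,\ \|P_{j,K_0}\|\le\kappa,\qquad \kappa^{-1}I\preceq Q_j,\ R_j,\ \Sigma_j\preceq\kappa I .
\]
\end{assumption}

The matrices $B_j$ may be rank deficient or zero, and the tasks need not be close to each other.

\begin{definition}[Working set and heterogeneity]
The working set $\cG_j$ consists of the real gains that stabilize $T_j$ and satisfy $\|P_{j,K}\|\le2\kappa$. The heterogeneity of two tasks is
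\[
\xi_{i,j}:=\sup_{K\in\cG_i\cap\cG_j}\|\nabla J_i(K)-\nabla J_j(K)\|.
\]
\end{definition}

The set $\cG_j$ contains $K_0$ and $K_j^\star$. It contains any given cost sub-level set once $\kappa$ is large enough, although such a $\kappa$ may depend on the dimensions.

For an inner step-size $\eta\in[0,\kappa]$, the MAML cost of $T_j$ is $J_j^\eta(K):=J_j(K-\eta\nabla J_j(K))$. The MAML-LQR problem is to minimize $J^\eta_{\mathcal M}:=\frac1M\sum_jJ_j^\eta$. We call $K$ \emph{admissible} if $K$ and $K-\eta\nabla J_j(K)$ lie in $\cG_j$ for every $j$.

\subsection{Task Selection}

A coreset is a set $\cS$ of at most $L$ tasks, together with a map $\Gamma$ that assigns each task to a representative in $\cS$. With $\gamma_i:=|\Gamma^{-1}(i)|$, one trains on $J^\eta_{\cS}:=\frac1M\sum_{i\in\cS}\gamma_iJ_i^\eta$. As in \citet{mirzasoleiman2020} and \citet{zhan2025}, the benchmark is the best covering error
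\[
\OPT_L:=\min_{|\cS|\le L}\frac1M\sum_{j=1}^M\min_{i\in\cS}\xi_{i,j}.
\]
We compare $\xi_{i,j}$ with the following local quantity.

\begin{definition}[Local discrepancy]
For a real gain $K$ that stabilizes $T_i$ and $T_j$, let
\[
D^k_{i,j}(K):=\max_{0\le\ell<k}\ \max_{U\in\mathbb R^{d_2\times d_1},\,\|U\|\le1}\left\|\frac1{\ell!}\frac{\mathrm d^\ell}{\mathrm dt^\ell}\Big|_{t=0}(\nabla J_i-\nabla J_j)(K+tU)\right\|.
\]
It measures the derivatives of $J_i-J_j$ of orders $1,\dots,k$ at $K$.
\end{definition}

Algorithm~\ref{alg} probes these derivatives without estimating them. It uses one-sided differences, because symmetric two-point differences discard all derivatives of even order.

\begin{algorithm}[h]
\caption{\texttt{One-Shot Task Selection from Shared Probes}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} gain $K_0$; coreset size $L$; number of probes $n_s$; radius $r$
\State Draw $U_1,\dots,U_{n_s}$ independently and uniformly from $[-1,1]^{d_2\times d_1}$
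\State For every task, evaluate $s_j:=\big(J_j(K_0+rU_l)-J_j(K_0)\big)_{l\le n_s}$
\State Set $\widehat\xi_{i,j}:=\|s_i-s_j\|_\infty$
\State Find $\cS$ with $|\cS|\le L$ that minimizes $\sum_j\min_{i\in\cS}\widehat\xi_{i,j}$ within a factor $6$ \citep{arya2004}
\State Let $\Gamma(j)$ be an element of $\cS$ nearest to $j$ for $\widehat\xi$, and set $\gamma_i:=|\Gamma^{-1}(i)|$
\State \textbf{Output:} $\cS$, $\Gamma$ and the weights $\gamma_i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

We state the local-to-global theorem first, and then its consequences for selection and sample complexity. Exponents written $\cO(1)$ are universal.

\subsection{From the Initial Controller to the Working Set}

\begin{thrm}[Local-to-global]\label{thm:main}
Suppose that $d_2\ge2$ and Assumption~\ref{as:cond} holds. There are $k$ and $C$, depending only on $\kappa$, such that any two tasks satisfy
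\[
C^{-1}D^k_{i,j}(K_0)\ \le\ \xi_{i,j}\ \le\ C\,D^k_{i,j}(K_0).
\]
If $D^k_{i,j}(K_0)\le1/C$, then every $K\in\cG_i$ stabilizes $T_j$, with $\|P_{j,K}\|\le\kappa^{\cO(1)}$ and $\|\nabla J_i(K)-\nabla J_j(K)\|\le CD^k_{i,j}(K_0)$. One may take:
\begin{enumerate}
\item[(i)] $k\le\exp(\kappa^{\cO(1)})$ and $C\le\exp\exp(\kappa^{\cO(1)})$ in general;
\item[(ii)] $k\le\kappa^{\cO(1)}$ and $C\le\exp(\kappa^{\cO(1)})$ if $\|A_i-A_j\|+\|B_i-B_j\|\le\kappa^{-c_0}$, for a universal $c_0$;
\item[(iii)] $k=4$ and $C\le\kappa^{\cO(1)}$ if $K_0$ is optimal for one of the two tasks.
\end{enumerate}
\end{thrm}

Both the higher derivatives and the second input are necessary.

\begin{prop}[Sharpness]\label{prop:sharp}
The following pairs of tasks exist under Assumption~\ref{as:cond} with $\kappa=2$ and $K_0=0$.
\begin{enumerate}
\item[(a)] For all $d_1,d_2$, a pair for which $K_0$ is optimal and $D^3_{1,2}(K_0)=0$, while some gain in $\cG_1$ does not stabilize $T_2$. Every symmetric difference $J_j(K_0+U)-J_j(K_0-U)$ vanishes.
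\item[(b)] For $d_2=1$ and $d_1=4p+3$ with $p\ge1$, a pair with $D^{2p+3}_{1,2}(K_0)=0$ and $\xi_{1,2}>0$.
\end{enumerate}
\end{prop}

\noindent\textbf{Discussion:} The costs are rational functions whose degree grows with the state dimension. By Theorem~\ref{thm:main}, a difference of two multi-input costs nevertheless behaves like a polynomial of bounded degree: it cannot be much flatter at $K_0$ than it is elsewhere. The estimate is linear in the local discrepancy, which is what permits a comparison with $\OPT_L$. Part (b) of Proposition~\ref{prop:sharp} shows that this does not follow from analyticity or gradient dominance, since single-input tasks have both properties.

\vspace{0.2cm}
\noindent\textbf{Proof idea:} Let $F=\nabla J_i-\nabla J_j$, and let $\Lambda$ be its supremum over a set of complex gains that contains $\cG_i\cap\cG_j$. Around $K_i^\star$, each cost is described, up to a small term, by two matrices and two linear maps that govern the state covariance. The Taylor terms of degrees two, three and four control the differences of these objects, with no loss in the dimension. The cubic term is where two inputs are needed. This bounds $\Lambda$ by the size of $F$ near $K_i^\star$.

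Analytic continuation along a path from $K_0$ to $K_i^\star$ bounds that size by $\Lambda^{1-\alpha}\omega_0^\alpha$, where $\omega_0$ is the size of $F$ near $K_0$. Since $\Lambda$ now appears on both sides, the H\"older estimate becomes the linear estimate $\Lambda\le C\omega_0$. The Taylor tail at $K_0$ is at most $2^{1-k}\Lambda$ and is absorbed in the same way. The details are in Appendices~\ref{app:complex}--\ref{app:main}.

\subsection{Task Selection and Sample Complexity}

\begin{thrm}[One-shot selection]\label{thm:select}
Suppose that $d_2\ge2$, Assumption~\ref{as:cond} holds, and each cost evaluation has error at most $\nu\ge0$. There are $C$ and $a$ depending only on $\kappa$, and $r>0$ depending only on $\kappa$ and $d$, with the following property. For $\delta\in(0,1)$ and $n_s=\lceil\log_2(M^2/\delta)\rceil$, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
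\[
\|\nabla J^\eta_{\mathcal M}(K)-\nabla J^\eta_{\cS}(K)\|\le Cd^{a}\,(\OPT_L+\nu)
\]
for every $\eta\in[0,\kappa]$ and every admissible $K$. On the same event, if $\widehat\xi_{i,j}+4\nu\le1/(Cd^a)$, then every gain in $\cG_i$ stabilizes $T_j$.
\end{thrm}

\noindent\textbf{Task selection bias:} The guarantee does not depend on the optimizer. Any admissible gain at which the coreset gradient has norm at most $\epsilon$ has pool gradient of norm at most $\epsilon+Cd^a(\OPT_L+\nu)$. We do not prove that a particular optimizer keeps its iterates admissible. Selection takes $M(n_s+1)$ evaluations, compared with order $Md^2/\epsilon^2$ in \citet{zhan2025}. The price is the factor $Cd^a$, which more evaluations can remove.

\begin{thrm}[Learning from a fixed local design]\label{thm:learn}
Let $d_2\ge2$, and let $T$ be a task that satisfies Assumption~\ref{as:cond}, with cost $J$ and working set $\cG$. Suppose that each query at a gain in $\cG$ returns an independent unbiased sample of its cost, with variance at most $\sigma^2$. There are $C$ and $a'$ depending only on $\kappa$, and a finite set of gains in $\cG$ depending only on $(K_0,\kappa)$ and lying within distance $r$ of $K_0$, such that the following holds. For $\epsilon,\delta\in(0,1)$, from
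\[
Cd^{a'}\left(1+\frac{\sigma^2}{\epsilon^2}\right)\log\frac2\delta
\]
non-adaptive queries at these gains, one can construct a task $\widehat T$ such that, with probability at least $1-\delta$, every $K\in\cG$ stabilizes $\widehat T$ and
\[
\sup_{K\in\cG}\|\nabla\widehat J(K)-\nabla J(K)\|\le\epsilon .
\]
On this event, the optimal gain $\widehat K$ of $\widehat T$ satisfies $J(\widehat K)\le(1+\kappa^8\epsilon^2)J(K^\star)$.
\end{thrm}

\begin{cor}[Selection without distortion]\label{cor}
Let every task satisfy the hypotheses of Theorem~\ref{thm:learn}, and let $\Theta\subseteq\bigcap_j\cG_j$ be a given nonempty set. Define $\xi^\Theta_{i,j}$ and $\OPT_L^\Theta$ with suprema over $\Theta$. Then $Cd^{a'}(1+\sigma^2/\epsilon^2)\log(2M/\delta)$ queries per task near $K_0$ suffice to find a coreset such that, with probability at least $1-\delta$,
\[
\frac1M\sum_{j=1}^M\xi^\Theta_{\Gamma(j),j}\le\OPT^\Theta_L+4\epsilon .
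\]
\end{cor}

\noindent\textbf{Discussion:} Corollary~\ref{cor} gives the covering guarantee sought by \citet{zhan2025}, with the same $1/\epsilon^2$ dependence and a larger power of $d$. It is a statement about samples only, since it uses a nonconvex model fit and an exact solution of the covering problem.

\section{Conclusions and Future Work}

For multi-input LQR tasks of bounded conditioning, a bounded number of cost derivatives at the initial controller determines task heterogeneity up to a dimension-free factor. Tasks can therefore be selected once, before training, provided that the selection rule sees more than gradients. For single-input tasks, no bounded number of derivatives suffices.

Our constants are far too large to guide the choice of $r$ in practice. We do not know whether a universal order suffices at every stabilizing gain, as order four does at an optimal one. It is also open whether the estimator of Theorem~\ref{thm:learn} can be computed in polynomial time.

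\newpage
\section{Appendix}

\noindent\textbf{Roadmap:} After further related work and notation, Section~\ref{app:complex} collects estimates for complex gains. Section~\ref{app:four} treats the case of an optimal gain, and Section~\ref{app:main} deduces Theorem~\ref{thm:main}. Section~\ref{app:sharp} constructs the counterexamples. Sections~\ref{app:select} and~\ref{app:learn} prove the selection and sample complexity results.

\subsection{Related Work}\label{app:related}

\begin{itemize}
\item\textbf{Gradient Coresets:} \citet{mirzasoleiman2020} bound uniform gradient differences by feature distances for certain convex losses. For nonconvex losses, they and \citet{yang2023} reselect during training. The covering objective and the cluster-size weights in Algorithm~\ref{alg} come from this line of work and from \citet{zhan2025}.

\item\textbf{Model-free Control:} The gradient formula and the cost difference identity below are from \citet{fazel2018}, and Lemma~\ref{lem:barrier} is a matrix form of their gradient dominance inequality. Derivative-free methods \citep{malik2020} query along an optimization path. So does the method of \citet{nog2024}, which also observes states. These works seek a near-optimal gain, whereas Theorem~\ref{thm:learn} recovers the whole gradient field from a fixed design. See \citet{toso2026} for multitask control under partial observation.

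\item\textbf{Finite Determinacy:} For an analytic family with finitely many parameters, finitely many generic experiments distinguish all distinguishable members \citep{sontag2002}. Bounds on a function by finitely many Taylor coefficients belong to the theory of Bernstein classes \citep{ry1997}. Those results depend on the number of parameters or on the degree. Moving a doubling inequality along a chain of balls is a classical device, used for example by \citet{df1988}. Our normal form is a version of the covariance parametrization of LQR, as used by \citet{cohen2018}.
\end{itemize}

\subsection{Notation and Background Results}

We write $x\lesssim y$ if $x\le\kappa^cy$ for a universal $c$. Since $\kappa\ge2$, this absorbs numerical constants. Gains may now be complex, and $\mathbb B(K,s)$ is the closed complex ball in spectral norm. Transposes and the pairing $\langle U,V\rangle=\tr(U^\top V)$ involve no conjugation, and $\dagger$ is the adjoint for this pairing. We put $\sym Y=(Y+Y^\top)/2$. Linear maps between matrix spaces carry the norm induced by the spectral norm.

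Fix a task that satisfies Assumption~\ref{as:cond}. When $A_K:=A-BK$ has spectral radius below one, let $\cL_K(Y):=\sum_{t\ge0}A_K^tY(A_K^\top)^t$ and
\begin{gather*}
P_K=\cL_K^\dagger(Q+K^\top RK),\qquad X_K:=\cL_K(\Sigma),\qquad H_K:=R+B^\top P_KB,\\
E_K:=H_KK-B^\top P_KA,\qquad G(K):=\nabla J(K)=2E_KX_K .
\end{gather*}
These are rational in $K$ and holomorphic on this set. Subtracting two Lyapunov equations gives, with $\Delta=K'-K$,
\begin{equation}\label{eq:diff}
P_{K'}-P_K=\cL_{K'}^\dagger\big(\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta\big).
\end{equation}

\begin{lemma}[Hadamard's three circles theorem]\label{lem:three}
Let $\varphi$ be matrix-valued and holomorphic near a closed disc of radius $w$. Let $m(s)$ be the maximum of $\|\varphi\|$ on the concentric disc of radius $s$. Then $m(w/2)^2\le m(w/4)\,m(w)$.
\end{lemma}

By restriction to complex lines through the center, the same holds for concentric balls $\mathbb B(K,s)$.

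\begin{lemma}[\citealp{cw2001}]\label{lem:cw}
There is a universal $c$ with the following property. If $U$ is uniform on a convex body and $p\ne0$ is a real polynomial of degree at most $k$, then $\mathbb P\big(|p(U)|\le t\|p\|_{L^2}\big)\le ck\,t^{1/k}$ for all $t>0$.
\end{lemma}

\subsection{Complex Gains}\label{app:complex}

For $\lambda\ge2$, define
\[
\cC(\lambda):=\Big\{K\in\mathbb C^{d_2\times d_1}:\ \|K\|\le\lambda,\ \ \textstyle\sum_{t\ge0}\|A_K^tx\|^2\le\lambda\|x\|^2\text{ for all }x\Big\}.
\]
Since $Q,R\succeq\kappa^{-1}I$, a real stabilizing gain with $\|P_K\|\le p$, where $p\ge1$, lies in $\cC(\kappa p)$.

\begin{lemma}\label{lem:basic}
Let $K\in\cC(\lambda)$.
\begin{enumerate}
\item[(a)] $\|\cL_K\|,\|\cL_K^\dagger\|\le\lambda^2$. Hence $P_K,X_K,H_K,E_K$ and $G(K)$ have norm at most $(\kappa\lambda)^{\cO(1)}$.
\item[(b)] If $\|K'\|\le4\lambda$ and $\|A'-B'K'-A_K\|\le1/(4\lambda^{3/2})$, then $K'$ lies in the set $\cC(4\lambda)$ of the system $(A',B')$.
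\end{enumerate}
\end{lemma}

\begin{proof}
The function $V(x)=\sum_t\|A_K^tx\|^2$ satisfies $\|x\|^2\le V(x)\le\lambda\|x\|^2$ and $V(A_Kx)=V(x)-\|x\|^2$. Thus $\|A_K^t\|^2\le\lambda(1-1/\lambda)^t$. This gives (a), and also $\sum_t\|A_K^t\|\le2\lambda^{3/2}$. By variation of constants, every finite trajectory $x'$ of $A'-B'K'$ from $x_0$ then obeys $\|x'\|_{\ell^2}\le\sqrt\lambda\|x_0\|+\frac12\|x'\|_{\ell^2}$. This gives (b).
\end{proof}

\begin{lemma}\label{lem:barrier}
Every real stabilizing $K$ satisfies $P_K-P_{K^\star}\preceq\kappa^7\|G(K)\|^2I$. In particular, $\|P_K\|\le\kappa+\kappa^7\|G(K)\|^2$.
\end{lemma}

\begin{proof}
Take $K'=K^\star$ in \eqref{eq:diff} and complete the square to get $P_K-P_{K^\star}\preceq\cL_{K^\star}^\dagger(E_K^\top H_K^{-1}E_K)$. As $P_{K^\star}\preceq P_{K_0}$, we have $K^\star\in\cC(\kappa^2)$ and $\|\cL^\dagger_{K^\star}\|\le\kappa^4$. Finally, $H_K,X_K\succeq\kappa^{-1}I$, so $\|H_K^{-1}\|\le\kappa$ and $\|E_K\|\le\kappa\|G(K)\|$.
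\end{proof}

\begin{lemma}[A holomorphic path to the optimum]\label{lem:path}
There are $\lambda_0\lesssim1$ and $\tau_0\in(0,1/4]$ with $1/\tau_0\lesssim1$ such that the following holds. For $0<\tau\le\tau_0$, let $w(t)=\frac12\min(t,1-t)+\tau$, and let $\Omega_\tau$ be the union of the discs $|z-t|\le w(t)$ over $t\in[0,1]$. For every $K_\flat\in\cG$ there is a map $z\mapsto K(z)$, holomorphic near $\Omega_{\tau_0}$ and real on $[0,1]$, with $K(0)=K_\flat$, $K(1)=K^\star$ and $K(\Omega_{\tau_0})\subseteq\cC(\lambda_0)$.
\end{lemma}

\begin{proof}
Given $x_0$ and a complex sequence $v\in\ell^2$, apply the input $u_t=-K_\flat x_t+v_t$. By the proof of Lemma~\ref{lem:basic}, $\|(x,u)\|_{\ell^2}\lesssim\|x_0\|+\|v\|_{\ell^2}$. Hence
\[
\sum_t\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=x_0^\top P_{K_\flat}x_0+2v^\top\mathcal Nx_0+v^\top\mathcal Hv,
\]
for real operators with $\|\mathcal N\|\lesssim1$ and $h^{-1}I\preceq\mathcal H\preceq hI$, where $1\le h\lesssim1$. The lower bound on $\mathcal H$ holds because $v_t=u_t+K_\flat x_t$.

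Set $\tau_0=1/(4h^2)$. For $\mu\in[1/h,h]$, the number $1-t+t\mu$ is at least $\min(t,1-t)|\mu-1|$ and at least $1/h$. So for $|z-t|\le w(t)$,
\[
|1-z+z\mu|\ge\tfrac12(1-t+t\mu)-\tau_0h\ge1/(4h).
\]
By the spectral theorem, for $z\in\Omega_{\tau_0}$ the functional $\sum_t[(1-z)v_t^\top v_t+z(x_t^\top Qx_t+u_t^\top Ru_t)]$ has the unique stationary point
\[
v=-z\big((1-z)I+z\mathcal H\big)^{-1}\mathcal Nx_0,\qquad\|v\|_{\ell^2}\lesssim\|x_0\|.
\]
Define $K(z)$ by $u_0=-K(z)x_0$. The tail $(v_1,v_2,\dots)$ is stationary for the initial state $x_1$. By uniqueness, $u_t=-K(z)x_t$ for all $t$, and so $K(z)\in\cC(\lambda_0)$ for some $\lambda_0\lesssim1$. At $z=0$ we have $v=0$, and at $z=1$ we obtain the optimal control.
\end{proof}

\subsection{Four Derivatives at an Optimal Gain}\label{app:four}

The next lemma recovers a linear map from a polynomial built from it. Part (a) is the only place where $d_2\ge2$ is used. Let $\mathbb S^n$ denote the real symmetric $n\times n$ matrices.

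\begin{lemma}\label{lem:invert}
Let $\cD:\mathbb R^{d_2\times d_1}\to\mathbb S^{d_1}$ and $\cE:\mathbb S^{d_2}\to\mathbb S^{d_1}$ be linear, and extend them complex-linearly. Let $U,V\in\mathbb C^{d_2\times d_1}$ have norm at most one. The following hold with universal constants.
\begin{enumerate}
\item[(a)] Let $d_2\ge2$ and $c(\Delta)=\langle\Delta^\top\Delta,\cD(\Delta)\rangle$. If $\|\nabla c\|\le\omega$ on the real unit ball, then $\|\cD(U)\|$ and $\|\cD^\dagger(\sym(U^\top V))\|$ are $\cO(\omega)$.
\item[(b)] Let $q(\Delta)=\langle\Delta^\top\Delta,\cE(\Delta\Delta^\top)\rangle$. If $\|\nabla q\|\le\omega$ on the real unit ball, then $\|\cE(\sym(UV^\top))\|$ and $\|\cE^\dagger(\sym(U^\top V))\|$ are $\cO(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By splitting into real and imaginary parts and polarizing, it suffices to treat real $U=V$.

(a) Let $y\in\mathbb R^{d_2}$ and $x\in\mathbb R^{d_1}$ be unit vectors, and suppose first that $y^\top U=0$. For $\Delta=t\,yx^\top+sU$ we have $\Delta^\top\Delta=t^2xx^\top+s^2U^\top U$. Hence the part of $\partial_tc(\Delta)=y^\top\nabla c(\Delta)x$ that is odd in $s$ equals $2ts\,x^\top\cD(U)x$. Taking $t=\frac12$ and $s=\pm\frac12$ gives $\|\cD(U)\|\le2\omega$.

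A general $U$ is the sum of $e_1e_1^\top U$ and $(I-e_1e_1^\top)U$, which are annihilated by $e_2^\top$ and $e_1^\top$ respectively. Thus $\|\cD(U)\|\le4\omega$. Since $\nabla c(U)=2U\cD(U)+\cD^\dagger(U^\top U)$, we also get $\|\cD^\dagger(U^\top U)\|\le9\omega$.

(b) We have $\nabla q(\Delta)=2\Delta\cE(\Delta\Delta^\top)+2\cE^\dagger(\Delta^\top\Delta)\Delta$. Let $Y\in\mathbb R^{d_2\times n}$ and $Z\in\mathbb R^{d_1\times n}$ have orthonormal columns, and put
\[
S=Z^\top\cE(YY^\top)Z,\qquad S'=Y^\top\cE^\dagger(ZZ^\top)Y .
\]
These two matrices have the same trace. Taking $\Delta=YOZ^\top$ with $O$ orthogonal gives $\|S+O^\top S'O\|\le\omega/2$. Averaging over $O$ gives $\|S+(\tr S/n)I\|\le\omega/2$. The normalized trace of this matrix is $2\tr S/n$, so $|\tr S|/n\le\omega/4$ and $\|S\|\le\omega$.

Every unit vector lies in the range of some $Z$. Hence $\|\cE(\Pi)\|\le\omega$ for every orthogonal projection $\Pi$ of rank at most $\min(d_1,d_2)$. The matrix $UU^\top$ is the average over $t\in(0,1)$ of its spectral projections for $(t,1]$, all of which have such a rank. So $\|\cE(UU^\top)\|\le\omega$. The argument for $\cE^\dagger$ is symmetric.
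\end{proof}

\begin{lemma}\label{lem:four}
Let $d_2\ge2$ and $\kappa^2\le\lambda\lesssim1$, and suppose that $K_1^\star\in\cC_2(\lambda)$. Then
\[
\|G_1(K)-G_2(K)\|\lesssim D^4_{1,2}(K_1^\star)\qquad\text{for all }K\in\cC_1(\lambda)\cap\cC_2(\lambda).
\]
\end{lemma}

\begin{proof}
Put $\bar K=K_1^\star$, $\omega=D^4_{1,2}(\bar K)$ and $\Delta=K-\bar K$. A bar denotes evaluation at $\bar K$. The matrices $\bar H_j,\bar X_j$ are positive definite, and they and their inverses have norm $\lesssim1$. We change state and input coordinates, in the same way for both tasks, so that $\bar H_1=I$ and $\bar X_1=I$. This changes $\kappa$, $\lambda$ and all norms by factors $\lesssim1$.

\emph{Step 1: normal form.} For either task and symmetric $S,Y$, define
\[
\cA(U)=-2\cL_{\bar K}\big(\sym(BUA_{\bar K}^\top)\big),\quad\cB(S)=\cL_{\bar K}(BSB^\top),\quad\cT(Y)=\cA(\Delta Y)+\cB(\Delta Y\Delta^\top).
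\]
Expanding $A_K=A_{\bar K}-B\Delta$ shows that $I-\cT=\cL_{\bar K}\cL_K^{-1}$. Hence $X_K=(I-\cT)^{-1}\bar X$. By Lemma~\ref{lem:basic}, for $K\in\cC(4\lambda)$ the maps $\cA$, $\cB$, $(I-\cT)^{-1}$ and their adjoints have norm $\lesssim1$. Also,
\begin{equation}\label{eq:adj}
\cT^\dagger(W)=\sym\big(\Delta^\top\cA^\dagger(W)\big)+\Delta^\top\cB^\dagger(W)\Delta .
\end{equation}
Differentiating $(I-\cT)X_K=\bar X$ gives, for fixed symmetric $S$,
\begin{equation}\label{eq:grad}
\nabla_K\langle S,X_K\rangle=\big(\cA^\dagger(W)+2\cB^\dagger(W)\Delta\big)X_K,\qquad W=(I-\cT^\dagger)^{-1}S .
\end{equation}
By \eqref{eq:diff},
\[
J(K)=J(\bar K)+2\langle\Delta^\top\bar E,X_K\rangle+\langle\Delta^\top\bar H\Delta,(I-\cT)^{-1}\bar X\rangle .
\]
Call a term of $J_j$ \emph{negligible} if its gradient has norm $\lesssim\omega$ on $\cC_j(4\lambda)$. This set contains the ball $\mathbb B(\bar K,1/(4\kappa\lambda^{3/2}))$. By Cauchy's estimates, discarding a negligible term changes both sides of the claimed inequality by an amount $\lesssim\omega$.

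\emph{Step 2: degrees one and two.} We have $\bar E_1=0$ and $\|\bar E_2\|\lesssim\|G_2(\bar K)\|\le\omega$. By \eqref{eq:grad}, the term containing $\bar E$ is negligible, and we discard it. The quadratic Taylor terms then give $\|\bar H_2\Delta\bar X_2-\Delta\|\lesssim\omega\|\Delta\|$ for real $\Delta$. Testing on outer products of eigenvectors gives $|h\chi-1|\lesssim\omega$ for all eigenvalues $h$ of $\bar H_2$ and $\chi$ of $\bar X_2$.

Fix one such $\chi$ and replace $(\bar H_2,\bar X_2)$ by $(\chi\bar H_2,\bar X_2/\chi)$, which leaves the cost unchanged. Both matrices are now at distance $\lesssim\omega$ from $I$. The remaining term of the cost is bilinear in them, so by \eqref{eq:grad} replacing them with $I$ is a negligible change. Up to constants, the two costs are now $\langle\Delta^\top\Delta,(I-\cT_j)^{-1}I\rangle$. Their Taylor terms of degrees three and four are
\[
\langle\Delta^\top\Delta,\cA_j(\Delta)\rangle\qquad\text{and}\qquad\big\langle\Delta^\top\Delta,\ \cA_j(\Delta\cA_j(\Delta))+\cB_j(\Delta\Delta^\top)\big\rangle .
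\]

\emph{Step 3: degrees three and four.} Let $\cD=\cA_1-\cA_2$ and $\cE=\cB_1-\cB_2$. The cubic terms and Lemma~\ref{lem:invert}(a) give
\begin{equation}\label{eq:D}
\|\cD(U)\|\lesssim\omega\|U\|,\qquad\|\cD^\dagger(\sym(U^\top V))\|\lesssim\omega\|U\|\|V\|.
\end{equation}
The expression $\langle\Delta^\top\Delta,\cA(\Delta\cA'(\Delta))\rangle$ is bilinear in $(\cA,\cA')$, and its gradient is
\[
2\Delta\,\cA(\Delta\cA'(\Delta))+\cA^\dagger(\Delta^\top\Delta)\,\cA'(\Delta)+\cA'^\dagger\big(\sym(\Delta^\top\cA^\dagger(\Delta^\top\Delta))\big).
\]
If one of $\cA,\cA'$ is $\cD$ and the other is $\cA_1$ or $\cA_2$, then \eqref{eq:D} shows that this gradient has norm $\lesssim\omega$ on the unit ball. The quartic terms therefore show that the gradient of $\langle\Delta^\top\Delta,\cE(\Delta\Delta^\top)\rangle$ has norm $\lesssim\omega$ on the real unit ball. By Lemma~\ref{lem:invert}(b),
\begin{equation}\label{eq:E}
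\|\cE(\sym(UV^\top))\|+\|\cE^\dagger(\sym(U^\top V))\|\lesssim\omega\|U\|\|V\|.
\end{equation}

\emph{Step 4: distant gains.} Let $K\in\cC_1(\lambda)\cap\cC_2(\lambda)$. Put $X_j=(I-\cT_j)^{-1}I$ and $W_j=(I-\cT_j^\dagger)^{-1}(\Delta^\top\Delta)$. By \eqref{eq:grad}, the two gradients are
\begin{equation}\label{eq:two}
\big(2\Delta+\cA_j^\dagger(W_j)+2\cB_j^\dagger(W_j)\Delta\big)X_j .
\end{equation}
By \eqref{eq:adj}, $W_2=\sym(\Delta^\top Z)$ with $Z=\Delta+\cA_2^\dagger(W_2)+\cB_2^\dagger(W_2)\Delta$, and $\|Z\|\lesssim1$. So \eqref{eq:D} and \eqref{eq:E} show that $\cD^\dagger(W_2)$ and $\cE^\dagger(W_2)$ have norm $\lesssim\omega$. The same then holds for
\begin{align*}
X_1-X_2&=(I-\cT_1)^{-1}\big(\cD(\Delta X_2)+\cE(\Delta X_2\Delta^\top)\big),\\
W_1-W_2&=(I-\cT_1^\dagger)^{-1}\big(\sym(\Delta^\top\cD^\dagger(W_2))+\Delta^\top\cE^\dagger(W_2)\Delta\big).
\end{align*}
Write $\cA_1^\dagger(W_1)-\cA_2^\dagger(W_2)=\cA_1^\dagger(W_1-W_2)+\cD^\dagger(W_2)$, and likewise for $\cB$. The two expressions in \eqref{eq:two} thus differ by a matrix of norm $\lesssim\omega$.
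\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Local-to-Global)}\label{app:main}

Label the tasks $1$ and $2$, and let $F=G_1-G_2$. We fix constants in the following order. Let $\lambda_0$ be as in Lemma~\ref{lem:path}, so that $\cG_j\subseteq\cC_j(\lambda_0)$. Let $g\lesssim1$ bound $\|G_j\|$ on $\cC_j(\lambda_0)$. By Lemma~\ref{lem:barrier}, there is $\lambda_1\lesssim1$, with $\lambda_1\ge\max(4\lambda_0,\kappa^2)$, such that
\begin{equation}\label{eq:boot}
K\text{ is real, stabilizes }T_j,\text{ and }\|G_j(K)\|\le g+1\quad\Longrightarrow\quad K\in\cC_j(\lambda_1).
\end{equation}
Put $\lambda=4\lambda_1$ and $\varrho=1/(4\kappa\lambda_1^{3/2})$. By Lemma~\ref{lem:basic}(b), $\mathbb B(K,\varrho)\subseteq\cC_j(\lambda)$ whenever $K\in\cC_j(\lambda_1)$. Define
\[
\Lambda=\Lambda_{1,2}:=\sup_{\cC_1(\lambda)\cap\cC_2(\lambda)}\|F\|,\qquad\omega_0:=\sup_{\mathbb B(K_0,\varrho/2)}\|F\| .
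\]
Then $\xi_{1,2}\le\Lambda\le\Lambda_0$ for some $\Lambda_0$ with $2\le\Lambda_0\lesssim1$. By Lemma~\ref{lem:four} and Cauchy's estimates, there is $b\lesssim1$, with $b\ge\Lambda_0^2$, such that
\begin{equation}\label{eq:star}
K_1^\star\in\cC_2(\lambda_1)\quad\Longrightarrow\quad\Lambda\le b\,\omega_\star,\qquad\text{where }\omega_\star:=\sup_{\mathbb B(K_1^\star,\varrho/4)}\|F\|.
\end{equation}
The paths of Lemma~\ref{lem:path} are $(\lambda_0/\tau_0)$-Lipschitz on $[0,1]$. Hence every point of $\cG_1$ is joined to $K_1^\star$ by a \emph{chain} of real gains in $\cC_1(\lambda_0)$, with $N\lesssim1$ steps of length at most $\varrho/4$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{A linear estimate.} We claim that, with $\alpha=2^{-N}$,
\begin{equation}\label{eq:linear}
\Lambda\le b^{1/\alpha}\omega_0 .
\end{equation}
If $\omega_0>\Lambda_0^{-1/\alpha}$, this follows from $\Lambda\le\Lambda_0$. Otherwise, let $K^{(0)}=K_0,\dots,K^{(N)}=K_1^\star$ be a chain. We show by induction on $n$ that
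\[
K^{(n)}\in\cC_2(\lambda_1)\qquad\text{and}\qquad\sup_{\mathbb B(K^{(n)},\varrho/4)}\|F\|\le\Lambda^{1-2^{-n}}\omega_0^{2^{-n}} .
\]
Both hold for $n=0$. If they hold for $n$, then $F$ is holomorphic and bounded by $\Lambda$ on $\mathbb B(K^{(n)},\varrho)$. Since $\mathbb B(K^{(n+1)},\varrho/4)\subseteq\mathbb B(K^{(n)},\varrho/2)$, Lemma~\ref{lem:three} gives the second assertion for $n+1$. That bound is at most $\Lambda_0\omega_0^\alpha\le1$. Thus $K^{(n+1)}$ is a real gain that stabilizes $T_2$ and has $\|G_2(K^{(n+1)})\|\le g+1$, and \eqref{eq:boot} gives the first assertion.

At $n=N$, \eqref{eq:star} yields $\Lambda\le b\Lambda^{1-\alpha}\omega_0^\alpha$, which is \eqref{eq:linear}.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{A better exponent in case (ii).} If $c_0$ is large enough, Lemma~\ref{lem:basic}(b) gives $\cC_1(\lambda_0)\subseteq\cC_2(\lambda_1)$. Take the path $K(z)$ of task $1$ from $K_0$. By Cauchy's estimates, there is $\tau\le\tau_0$ with $1/\tau\lesssim1$ such that $\|K(z)-K_0\|\le\varrho/4$ for $|z|\le\tau$. For $\|U\|\le\varrho/4$, the function $F(K(z)+U)$ is bounded by $\Lambda$ on $\Omega_\tau$ and by $\omega_0$ on $|z|\le\tau$.

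Let $t_0=0$ and $t_{n+1}=\min(1,t_n+w(t_n)/8)$. As $w$ is $\frac12$-Lipschitz, the disc of radius $w(t_{n+1})/4$ around $t_{n+1}$ lies in the disc of radius $w(t_n)/2$ around $t_n$. The sequence reaches $1$ in $N'=\cO(1+\int_0^1\mathrm dt/w(t))=\cO(\log(1/\tau))$ steps. Lemma~\ref{lem:three} gives $\omega_\star\le\Lambda^{1-\alpha}\omega_0^\alpha$ with $\alpha=2^{-N'}$. By \eqref{eq:star}, inequality \eqref{eq:linear} holds in this case with $1/\alpha\lesssim1$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Upper bound on $\xi_{1,2}$.} Expand $F(K_0+U)=\sum_{\ell\ge0}F_\ell(U)$ into homogeneous polynomials, and put $D=D^k_{1,2}(K_0)$. Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|F_\ell(U)\|\le\Lambda(\|U\|/\varrho)^\ell .
\end{equation}
For $\ell<k$, polarization bounds the real symmetric multilinear map of $F_\ell$ by $e^\ell D$. Hence $\|F_\ell(U)\|\le(2e\|U\|)^\ell D$ for complex $U$. As $e\varrho\le1/2$, summing gives $\omega_0\le2D+2^{1-k}\Lambda$. Choose the least $k$ with $2^k\ge4b^{1/\alpha}$. Then \eqref{eq:linear} implies
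\begin{equation}\label{eq:key}
\Lambda\le C_0\,D^k_{1,2}(K_0),\qquad C_0=4b^{1/\alpha}.
\end{equation}
In case (iii), Lemma~\ref{lem:four} gives \eqref{eq:key} directly, with $k=4$ and $C_0\lesssim1$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Lower bound on $\xi_{1,2}$.} By Cauchy's estimates for $P_{j,K}$, there is $r_0\le\varrho/2$ with $1/r_0\lesssim1$ such that the real ball of radius $r_0$ around $K_0$ lies in every $\cG_j$. Let $0<s\le r_0$, and let $U$ be real with $\|U\|\le1$. By \eqref{eq:cauchy}, the polynomial $t\mapsto\sum_{\ell<k}F_\ell(U)(st)^\ell$ is bounded on $[-1,1]$ by $\xi_{1,2}+2\Lambda(s/\varrho)^k$.

The coefficients of a polynomial of degree below $k$ are at most $3^k$ times its maximum on $[-1,1]$, by V.~Markov's coefficient inequality. The matrix-valued case follows by duality. Hence
\[
D\le3^ks^{1-k}\xi_{1,2}+2(3/\varrho)^kC_0\,s\,D .
\]
Taking $s=\min\big(r_0,(\varrho/3)^k/(4C_0)\big)$ gives $D\le2\cdot3^ks^{1-k}\xi_{1,2}$. These constants have the sizes stated in (i)--(iii).

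\vspace{0.1cm}
\noindent$\bullet$ \textbf{Stability.} We show that
\begin{equation}\label{eq:transfer}
\Lambda\le1\quad\Longrightarrow\quad\cG_1\subseteq\cC_2(\lambda_1).
\end{equation}
Join $K_0$ to a given point of $\cG_1$ by two chains through $K_1^\star$. If one point of the resulting chain lies in $\cC_2(\lambda_1)$, the next lies in $\cC_1(\lambda)\cap\cC_2(\lambda)$. There $\|G_2\|\le g+\Lambda\le g+1$, so that point lies in $\cC_2(\lambda_1)$ by \eqref{eq:boot}. This proves \eqref{eq:transfer}, which also holds with the tasks exchanged. The remaining claims follow from \eqref{eq:key}, \eqref{eq:transfer} and Lemma~\ref{lem:basic}(a). \qed

\subsection{Proof of Proposition~\ref{prop:sharp} (Sharpness)}\label{app:sharp}

\noindent$\bullet$ \textbf{Part (a).} Take $A_j=0$, $Q_j=\Sigma_j=I$, $B_1=0$, $B_2=e_1e_1^\top$ and $R_j=2I-B_j^\top B_j$. At $K_0=0$, both tasks have $P=I$, $H=2I$ and $E=0$. By \eqref{eq:diff},
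\[
J_j(K)=d_1+2\sum_{t\ge0}\|K(B_jK)^t\|_F^2 .
\]
Both costs are even and minimal at $0$, and they agree up to terms of degree four. The gain $K=e_1e_1^\top$ has $\|P_{1,K}\|=3\le2\kappa$, while $A_2-B_2K$ has the eigenvalue $-1$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{Part (b).} Let $n=4p+2$. For $\Phi\in\mathbb R^{n\times n}$ with $\|\Phi\|\le1/2$, take
\[
A=\mathrm{diag}(0,\Phi),\quad B=(1,0,\dots,0)^\top,\quad Q=I,\quad R=1,\quad\Sigma=\mathrm{diag}(1,I-\Phi\Phi^\top).
\]
Assumption~\ref{as:cond} holds with $\kappa=2$ and $K_0=0$.

Write $K=(\beta,v^\top)$ with $|\beta|<1$. The cost equals the mean stage cost in the stationary regime driven by white noise of covariance $\Sigma$. In that regime, the state $(y_t,x_t)$ satisfies $\mathbb E[x_{t+s}x_t^\top]=\Phi^s$ and $y_{t+1}=-\beta y_t-v^\top x_t+\zeta_t$. Here $\zeta$ is white with unit variance and independent of $x$. Since $\mathbb E u_t^2=\mathbb Ey_t^2-1$,
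\[
J(K)=n-1+2\,\mathbb Ey_t^2=n-1+\frac2{1-\beta^2}\Big(1+\|v\|^2+2\sum_{s\ge1}(-\beta)^s\,v^\top\Phi^sv\Big).
\]
It suffices to find $\Phi_1,\Phi_2$ with $\sym\Phi_1^s=\sym\Phi_2^s$ for $s\le2p+1$ but not for $s=2p+2$. Then $J_1-J_2$ vanishes at $0$ to order exactly $2p+4$.

Let $Z$ be the adjacency matrix of four disjoint paths with $p$, $p$, $p+1$ and $p+1$ vertices. Let $e_1,\dots,e_4$ be the basis vectors of one endpoint of each path, and let $\Pi$ project onto their span. With $x\wedge y=xy^\top-yx^\top$, put
\[
W_1=e_1\wedge e_2+e_3\wedge e_4,\qquad W_2=e_1\wedge e_3+e_2\wedge e_4,\qquad\Phi_j=(Z+W_j)/6 .
\]
Then $\|\Phi_j\|\le1/2$ and $W_j^2=-\Pi$. Counting closed walks from the endpoints gives numbers $\mu_\ell$ such that
\[
\Pi Z^\ell\Pi=\mu_\ell\Pi\quad(\ell<2p),\qquad\Pi Z^{2p}\Pi=\mu_{2p}\Pi+e_3e_3^\top+e_4e_4^\top .
\]
Since $(Z+W_j)^\top=Z-W_j$, the matrix $\sym\big((Z+W_j)^s\big)$ is the sum of the words of length $s$ in $Z$ and $W_j$ with an even number of letters $W_j$. For $\ell<2p$ we have $W_jZ^\ell W_j=\mu_\ell W_j^2$. So a word whose consecutive letters $W_j$ are separated by fewer than $2p$ letters $Z$ reduces to a multiple of $Z^{\ell}W_j^{2m}Z^{\ell'}$, which does not depend on $j$.

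For $s\le2p+2$, the only other word is $W_jZ^{2p}W_j$. It equals $-\mu_{2p}\Pi-e_3e_3^\top-e_4e_4^\top$ for $j=1$, and $-\mu_{2p}\Pi-e_1e_1^\top-e_2e_2^\top$ for $j=2$. \qed

\subsection{Proof of Theorem~\ref{thm:select} (One-Shot Selection)}\label{app:select}

Take $k$ from case (i) of Theorem~\ref{thm:main}. From now on, $C,C_1,C_2,\dots$ depend only on $\kappa$.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{One probe.} Fix two tasks, and keep the notation $F_\ell$, $D$ and $\Lambda$. Let $f=J_i-J_j-(J_i-J_j)(K_0)$. Then $f(K_0+U)=\sum_{\ell\ge1}f_\ell(U)$, where $f_\ell(U)=\langle F_{\ell-1}(U),U\rangle/\ell$ and $\nabla f_\ell=F_{\ell-1}$.

Suppose that $rd\le r_0$. Let $p(U)=\sum_{\ell\le k}f_\ell(rU)$, and let $[p]$ be the largest absolute value of a coefficient of $p$. The absolute values of the entries of any $U$ in the cube $[-1,1]^{d_2\times d_1}$ sum to at most $d$. So \eqref{eq:cauchy} and \eqref{eq:key} give, on the cube,
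\[
|f(K_0+rU)-p(U)|\le C_1(rd)^{k+1}D .
\]
The real unit ball lies in the cube, and each $f_\ell$ with $\ell\le k$ has at most $d^k$ monomials. Hence $D\le kd^kr^{-k}[p]$.

Call $U$ \emph{good} if it lies in the cube and $[p]\le C_2d^k|p(U)|$. The constant $C_2$ depends only on $k$ and is taken large enough for its two uses below. For good $U$,
\[
|f(K_0+rU)|\ge\Big(\frac{r^k}{kC_2d^{2k}}-C_1(rd)^{k+1}\Big)D .
\]
Choose $r=d^{-3k-1}/C_3$ with $C_3\ge\max(2kC_1C_2,1/r_0)$, and set $a=3k(k+1)$. With \eqref{eq:key}, we obtain
\begin{equation}\label{eq:good}
U\text{ is good}\quad\Longrightarrow\quad\Lambda\le Cd^a\,|f(K_0+rU)| .
\end{equation}

Expand $p$ in the orthonormal product Legendre basis of the cube. There are at most $(d+1)^k$ terms. Each has a coefficient of size at most $\|p\|_{L^2}$, and each basis polynomial has monomial coefficients bounded in terms of $k$ alone. So $[p]\le C_4d^k\|p\|_{L^2}$, with $C_4$ depending only on $k$. By Lemma~\ref{lem:cw}, if $C_2$ is large enough, a uniform $U$ is good with probability at least $1/2$.

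In the other direction, the segment from $K_0$ to $K_0+rU$ lies in $\cG_i\cap\cG_j$, so $|f(K_0+rU)|\le rd\,\xi_{i,j}\le\xi_{i,j}$. Evaluation errors change $\widehat\xi_{i,j}$ by at most $4\nu$. By a union bound, with probability at least $1-M^22^{-n_s}\ge1-\delta$, all pairs satisfy
\begin{equation}\label{eq:embed}
\widehat\xi_{i,j}\le\xi_{i,j}+4\nu,\qquad\Lambda_{i,j}\le Cd^a(\widehat\xi_{i,j}+4\nu).
\end{equation}
The stability claim follows from \eqref{eq:transfer}.

\vspace{0.1cm}
\noindent$\bullet$ \textbf{MAML gradients.} Let $K$ be admissible and $K_j^+=K-\eta G_j(K)$. Then
\[
\nabla J_j^\eta(K)=\big(I-\eta\,\mathrm DG_j(K)\big)\,G_j(K_j^+),
\]
where $\mathrm DG_j$ is the Hessian of $J_j$. We claim that $\|\nabla J_i^\eta(K)-\nabla J_j^\eta(K)\|\lesssim\Lambda_{i,j}$.

Cauchy's estimates give $\|\mathrm DG_j(K)\|\lesssim1$ and $\|\mathrm DG_i(K)-\mathrm DG_j(K)\|\le\Lambda_{i,j}/\varrho$. If $\kappa\Lambda_{i,j}>\varrho/2$, the claim holds because both MAML gradients have norm $\lesssim1$. Otherwise $\|K_i^+-K_j^+\|\le\kappa\Lambda_{i,j}\le\varrho/2$. Then $K_j^+\in\cC_i(\lambda)\cap\cC_j(\lambda)$, and $G_i$ has Lipschitz constant $\lesssim1$ on $\mathbb B(K_i^+,\varrho/2)$. Thus $\|G_i(K_i^+)-G_j(K_j^+)\|\lesssim\Lambda_{i,j}$, and the claim follows.

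Finally, $\widehat\xi$ is a pseudometric, so local search performs step 5 of Algorithm~\ref{alg} in polynomial time \citep{arya2004}. By \eqref{eq:embed}, $\frac1M\sum_j\widehat\xi_{\Gamma(j),j}\le6(\OPT_L+4\nu)$. Therefore
\[
\|\nabla J^\eta_{\mathcal M}(K)-\nabla J^\eta_{\cS}(K)\|\lesssim\frac1M\sum_j\Lambda_{\Gamma(j),j}\le Cd^a(6\,\OPT_L+28\nu).
\]
Enlarging $C$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:learn} and Corollary~\ref{cor} (Sample Complexity)}\label{app:learn}

Let $\mathcal U$ be the set of matrices whose entries are nonnegative multiples of $1/k$ with sum at most one. It contains $0$, and $|\mathcal U|=\binom{d+k}{k}\le(d+1)^k$. The design is $K_0+r\mathcal U$.

Let $p$ have degree at most $k$. Any one of its monomials involves at most $k$ variables, and we may set the others to zero. In the remaining variables, $\mathcal U$ is the principal lattice of a simplex, on which interpolation of degree $k$ is unique. So $[p]$ is at most $\max_{\mathcal U}|p|$ times a constant depending only on $k$. For $C_2$ large enough, $\mathcal U$ therefore contains a good point for \emph{every} pair of tasks that satisfy Assumption~\ref{as:cond}. By \eqref{eq:good}, every such pair obeys
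\begin{equation}\label{eq:design}
\Lambda\le Cd^a\max_{U\in\mathcal U}|f(K_0+rU)| .
\end{equation}

Put $\nu=\epsilon/(4Cd^a)$. Estimate the cost at each design point by a median of means, using $\cO\big((1+\sigma^2/\nu^2)\log(2|\mathcal U|/\delta)\big)$ queries. With probability at least $1-\delta$, all estimates are within $\nu$ of the truth. The total number of queries has the stated form, with $a'=2a+k+1$.

Let $\widehat T$ be any task that satisfies Assumption~\ref{as:cond} and whose costs are within $\nu$ of all the estimates. On the event above, $T$ itself qualifies, so $\widehat T$ exists. For the pair $(T,\widehat T)$ we have $|f|\le4\nu$ on the design, and \eqref{eq:design} gives $\Lambda\le\epsilon<1$. By \eqref{eq:transfer}, each gain in either working set stabilizes both tasks, and the two gradients there differ by at most $\epsilon$.

In particular, $\widehat K$ stabilizes $T$ and $\|\nabla J(\widehat K)\|\le\epsilon$. Lemma~\ref{lem:barrier} and $J(K^\star)\ge\tr(\Sigma)/\kappa$ give
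\[
J(\widehat K)-J(K^\star)\le\kappa^7\epsilon^2\tr\Sigma\le\kappa^8\epsilon^2J(K^\star).
\]
This proves Theorem~\ref{thm:learn}.

For Corollary~\ref{cor}, apply the theorem to each task with failure probability $\delta/M$. The heterogeneities of the fitted tasks over $\Theta$ are then within $2\epsilon$ of the $\xi^\Theta_{i,j}$. An optimal coreset for the fitted tasks has fitted covering error at most $\OPT^\Theta_L+2\epsilon$, and hence true covering error at most $\OPT_L^\Theta+4\epsilon$. \qed

\end{document}
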